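# Dimension-Free Linear Individual Convergence in $l_1$-Regularized Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a nonsmooth Lipschitz convex loss with a sparsity-inducing regularizer, $O(1/\sqrt t)$ is commonly regarded as the optimal dimension-free rate. We prove that, with exact first-order information, the regularizer itself permits much faster convergence. For an arbitrary $M$-Lipschitz convex loss and the penalty $\lambda\|w\|_1$, we construct a method whose individual iterates have at most $M^2/\lambda^2$ nonzero entries and converge at the linear rate $\exp(-c\lambda^2t/M^2)$ in every dimension. No smoothness, strong convexity, error bound, or nondegeneracy is assumed. For group and nuclear norms, the same method eventually converges at rate $O(1/t)$ and keeps the corresponding structure. Matching lower bounds for randomized methods determine all three oracle complexities up to absolute constants. As an application, $l_1$-regularized hinge-loss learning with $m$ samples and $N$ features can be solved to accuracy $\varepsilon$ in time $(m+N)\,\mathrm{poly}(M/\lambda,\log(1/\varepsilon))$, reading only a few rows and columns of the data matrix.

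## I. INTRODUCTION

This article concerns the regularized problem

$$\min_{w\in\mathbb R^N}F(w)=f(w)+r(w)\tag{1}$$

where $f$ is a nonsmooth convex loss, known through its values and subgradients, and $r$ is an explicit norm that promotes structure. The main example is the hinge loss with $r(w)=\lambda\|w\|_1$.

Composite mirror descent [2] and regularized dual averaging [3] solve (1) at rate $O(1/\sqrt t)$, but their averaged outputs lose sparsity. Tao *et al.* [1] therefore asked for an individual iterate that keeps the regularization structure and converges at the optimal rate. They combined the projected subgradient (PSG) method with Nesterov's extrapolation to obtain individual convergence of order $1/\sqrt t$, and supported the sparsity of the output by experiments. Last-iterate theory has since been refined considerably [4]–[6].

Two parts of this goal deserve a second look. First, a thresholding step does not by itself bound the number of nonzero entries. Second, the optimality of $1/\sqrt t$ is inherited from lower bounds [7] that use either a noisy oracle or an objective without a regularizer. They do not determine the best rate for (1) with exact subgradients and a given $\lambda>0$.

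Faster rates are known under additional assumptions. Smoothing gives $O(1/t)$ for losses with an explicit saddle-point form [8]. Restarted subgradient methods converge linearly on polyhedral problems [9], at a speed set by an error-bound constant that can be arbitrarily poor. Working-set and screening methods for the $l_1$-penalty [10], [11] use smoothness of the loss to locate a unique dual solution. Cutting-plane methods converge linearly at a speed that deteriorates with $N$. Doikov [12] gives lower bounds for regularization by powers of norms, and Bullins *et al.* [13] study Lipschitz minimization when the feasible set and the Lipschitz condition have different geometries. We know of no earlier linear rate for (1) that is uniform over Lipschitz losses and dimensions.

We determine the optimal rate. Let $f$ be $M$-Lipschitz, let some minimizer have Euclidean norm at most $D$, and put

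$$s=\frac{M^2}{\lambda^2},\qquad \eta=\frac{\varepsilon}{MD},\qquad \Psi(n)=n\log\Big(1+\frac1{n\eta^2}\Big).\tag{2}$$

Table I gives the number of queries needed for accuracy $\varepsilon$, in the worst case over all dimensions. The subgradient bound is $\eta^{-2}$ in every row.

TABLE I. ORACLE COMPLEXITY OF (1), FOR $s\ge16$ AND SMALL $\eta$

| Regularizer | Optimal number of queries | Structure of every iterate |
|---|---|---|
| $l_1$-norm | $\Theta(\Psi(s))$ | at most $s$ nonzero entries |
| Group norm | $\Theta(\min\{\eta^{-2},\sqrt s/\eta\})$ | at most $s$ nonzero groups |
| Nuclear norm | $\Theta(\Psi(s^2)+\min\{\eta^{-2},\sqrt s/\eta\})$ | rank at most $s$ |

Thus an $l_1$-regularized problem of any dimension is as hard as an unregularized problem of dimension $s$. The difficulty is that the relevant coordinates are unknown. For a nonsmooth loss, dual certificates of different accuracies can point to different coordinates. Our method replaces its working set at each accuracy level while retaining the progress already made.

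Section II reviews the classical bounds. Section III presents the method. Sections IV and V treat the three regularizers, Section VI gives the lower bounds, and Section VII considers learning from data. All lemmas and proofs are in the Appendix.

## II. PSG AND CUTTING PLANES IN NONSMOOTH OPTIMIZATION

Throughout, $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices.

*Assumption 1:* The function $f:\mathbb R^N\to\mathbb R$ is convex and $M$-Lipschitz, $r$ is a norm, and $F$ has a minimizer $w^*$ with $\|w^*\|\le D$. The constants $M$ and $D$ are known. A query at $x$ returns $f(x)$ and an arbitrary $g\in\partial f(x)$.

For the norms in Table I we assume $s\ge1$, since otherwise $w^*=0$.

Proximal subgradient methods need $O(\eta^{-2})$ queries. The center-of-gravity method [14], [15] needs a number proportional to $N$ and logarithmic in the accuracy. It rests on Grünbaum's inequality, which we use in the following form.

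*Fact 1 ([16, Lemma 5.12]):* Let a log-concave density have mean $\bar\xi$ and covariance $\Sigma$. A closed half-space containing a point $\hat\xi$ with $\|\Sigma^{-1/2}(\hat\xi-\bar\xi)\|\le\delta$ has probability at least $1/e-\delta$.

We also need Šidák's inequality.

*Fact 2 ([17]):* If $(G_1,\dots,G_n)$ is a centered Gaussian vector with any covariance, then $\Pr(|G_k|\le c_k\text{ for all }k)\ge\prod_k\Pr(|G_k|\le c_k)$.

## III. EXTRAPOLATED GAUSSIAN CUTS

The method has three ingredients: a thresholding step, a model test, and a Gaussian measure that locates the solution.

Given a trial point $y_t$, we query

$$x_t\in\arg\min_x\{r(x)+M\|x-y_t\|\}.\tag{3}$$

Optimality in (3) supplies a vector $q_t$ with

$$q_t\in\partial r(x_t),\qquad\|q_t\|\le M,\qquad\langle q_t,y_t-x_t\rangle=M\|y_t-x_t\|.\tag{4}$$

For the $l_1$-norm, take $x_t=y_t$ and $q_t=\lambda\,\mathrm{sign}(y_t)$ if $y_t$ has at most $s$ nonzero entries. Otherwise, soft-threshold $y_t$ at the level $\tau$ solving $\sum_j\min\{1,y_{t,j}^2/\tau^2\}=s$, and take $q_t=\lambda(y_t-x_t)/\tau$.

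Let $g_t$ be the subgradient returned at $x_t$, and set $h_t=g_t+q_t$. The output $w_t$ is the best of $x_1,\dots,x_t$, so no averaging is involved. Define

$$\ell_k(u)=f(x_k)+\langle g_k,u-x_k\rangle,\qquad F_t=\max_{k\le t}\ell_k+r,\qquad U_t=F(w_t).$$

For a probability vector $\alpha\in\mathbb R^t$, let $v=\sum_k\alpha_kg_k$ and let $z$ be the Euclidean projection of $-v$ onto the dual ball $\partial r(0)$. Then $\|z\|\le\|v\|\le M$. Put

$$L_t(\alpha)=\sum_{k\le t}\alpha_k\ell_k(0)-D\|v+z\|.$$

The minimax theorem gives $\min_{\|u\|\le D}F_t(u)=\max_\alpha L_t(\alpha)$. A primal-dual pair with gap at most $\Delta$ therefore provides one of the following:

- **(A)** a point $u$ with $\|u\|\le D$ and $F_t(u)\le U_t-\Delta$;
- **(B)** a certificate $(\alpha,z)$ with $L_t(\alpha)\ge U_t-2\Delta$.

This test needs no queries. A certificate confines all better points of the ball to a *cap* of the regularizer,

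$$C(z,\delta)=\{u:\ \|u\|\le D,\ r(u)-\langle z,u\rangle\le\delta\}.$$

The method runs in phases $p=0,1,\dots$, with

$$\Delta_p=2^{-p}MD,\qquad\sigma_p=\frac{\Delta_p}{8M}.$$

Let $\xi=(\xi_0,\xi_1,\dots)$ consist of independent standard Gaussian vectors in $\mathbb R^N$, with joint law $\gamma$. It is only an integration variable, so the method is deterministic. We maintain an affine function $Y_p(\xi)\in\mathbb R^N$ and a polyhedron $K$, both depending on finitely many blocks of $\xi$. Initially, $Y_0=\sigma_0\xi_0$ and $K$ is the whole space.

Iteration $t$ of the *extrapolated Gaussian cut* (EGC) method, in phase $p$, is as follows.

1. Set $y_t=\mathbb E[Y_p\mid\xi\in K]$. Compute $x_t$ by (3), query it, and form $h_t$.
2. Run the model test with $\Delta=\Delta_p$.
3. In case (A), store $u_p\leftarrow u$ and make the *cut*
$$K\leftarrow K\cap\{\xi:\langle h_t,Y_p(\xi)-y_t\rangle\le0\}.\tag{5}$$
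4. In case (B), end the phase. Use $z$ to choose a subspace $S_{p+1}$, with orthogonal projector $\Pi_{p+1}$. Keep $K$ and set
$$Y_{p+1}=\Pi_{p+1}\big[Y_p+\beta_p(Y_p-u_p)\big]+\sigma_{p+1}\xi_{p+1}.\tag{6}$$
Here $\beta_p=1$ if phase $p$ made a cut. Otherwise $\beta_p=0$ and $u_p$ is not needed.

*Theorem 1:* Let Assumption 1 hold. Suppose that, for each $p\ge1$ and each possible certificate $z$ ending phase $p-1$, the subspace $S_p$ satisfies

$$\dim S_p\le n_p,\qquad \mathrm{dist}(u,S_p)\le R_p\quad\text{for all }u\in C(z,4\Delta_p).\tag{7}$$

Put $n_0=0$ and $R_0=D$. Then EGC completes phases $0,\dots,P$ within

$$\sum_{p=0}^P\Big(1+5n_p+107\frac{M^2R_p^2}{\Delta_p^2}\Big)\tag{8}$$

iterations. From then on, $F(w_t)-F(w^*)\le2\Delta_P$.

Some remarks relate the construction to earlier work.

1) The model test comes from level methods [18] and accuracy certificates [19]. Step (3) is a square-root lasso [20] with identity design, and the correction $q_t$ resembles the constraint reduction in [21]. Centroids of log-concave measures on version spaces appear in [22]. Bounding the measure of many slabs by Fact 2 is familiar from discrepancy theory [23]. A different hybrid of subgradient and cutting-plane steps, with dimension-dependent linear rate, is given in [24].

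2) The new step is (6). It keeps the distribution along $S_{p+1}$ and replaces it by smaller noise in all other directions. Restarting after each change of subspace would cost an extra logarithm.

3) The bracket in (6) has the form of an extrapolation, but its role differs from that in [1]. An early cut can pass very close to the solution. Extrapolating away from $u_p$ restores a margin of order $\Delta_p$ for every cut of phase $p$.

## IV. INDIVIDUAL CONVERGENCE WITH $l_1$-REGULARIZATION

The choice $S_p=\{0\}$, $R_p=D$ always satisfies (7). For each regularizer below, we use either this choice or the stated subspace, whichever gives the smaller term in (8).

For $r(w)=\lambda\|w\|_1$, the subspace is spanned by the coordinates with $|z_j|>\lambda/2$.

*Theorem 2:* Let Assumption 1 hold with $r(w)=\lambda\|w\|_1$. Every query and every output of EGC has at most $s$ nonzero entries. For $0<\eta\le1$, accuracy $\varepsilon$ is reached in $O(\Psi(s))$ iterations. Equivalently, for an absolute constant $c>0$ and all $t\ge1$,

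$$F(w_t)-F(w^*)\le\frac{\lambda D}{\sqrt{\exp(c\lambda^2t/M^2)-1}}.\tag{9}$$

For $t\le s$, (9) is the familiar $O(MD/\sqrt t)$. Beyond that point the convergence is linear.

The sparsity bound is also sharp. If $a$ has fewer than $s$ nonzero entries, it is the unique minimizer of $M\|w-a\|+\lambda\|w\|_1$. Every convergent method must eventually use all of those entries.

## V. INDIVIDUAL CONVERGENCE WITH GROUP AND NUCLEAR NORMS

First let $r(w)=\lambda\sum_G\|w_G\|$, where the groups $G$ partition the coordinates and may have any size. We use the span of the blocks $z_G$ with $\|z_G\|>\lambda/2$, each extended by zeros.

Next let $r(w)=\lambda\|w\|_*$ on matrices of any shape. We use the matrices whose column and row spaces lie in the left and right singular subspaces of $z$ belonging to singular values above $\lambda/2$.

*Theorem 3:* Let Assumption 1 hold, and let $0<\eta\le1$.

1. For the group norm, every query and output has at most $s$ nonzero groups. Accuracy $\varepsilon$ is reached in $O(\min\{\eta^{-2},\sqrt s/\eta\})$ iterations.
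2. For the nuclear norm, every query and output has rank at most $s$. Accuracy $\varepsilon$ is reached in $O(\Psi(s^2)+\min\{\eta^{-2},\sqrt s/\eta\})$ iterations.

In both cases the eventual rate is $O(M^2D/(\lambda t))$. This is the order in $t$ that PSG attains under strong convexity, although $F$ need not be strongly convex. For the nuclear norm, a stage of linear convergence separates the initial $1/\sqrt t$ stage from the final $1/t$ stage.

## VI. OPTIMALITY OF THE RATES

*Theorem 4:* There are absolute constants $c,\eta_0>0$ with the following property. Let $s\ge16$ and $0<\eta\le\eta_0$. Suppose a possibly randomized method makes at most $T$ queries and returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of Assumption 1, in every dimension. Then

$$T+1\ge c\cdot\begin{cases}\Psi(s)&\text{for the }l_1\text{-norm},\\ \min\{\eta^{-2},\sqrt s/\eta\}&\text{for group norms},\\ \Psi(s^2)+\min\{\eta^{-2},\sqrt s/\eta\}&\text{for the nuclear norm}.\end{cases}$$

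The method in Theorem 4 may use dense queries, dense outputs, and unlimited computation. Keeping the regularization structure therefore costs at most a constant factor in queries. The proof embeds the nested hard functions of [7], [25] into flat or nearly flat parts of the regularizer.

It matters that the $l_1$-norm is a penalty of given strength. If it only defines the feasible set, no dimension-free linear rate is possible. Indeed, Lemma 5 with $J=1$ and $\rho=1/n$ places a minimizer in the unit $l_1$-ball and forces an error of order $1/t$.

## VII. EXTENSION TO REGULARIZED LEARNING

We now consider

$$F(w)=\frac1m\sum_{i=1}^m l_i(\langle a_i,w\rangle)+\lambda\|w\|_1.\tag{14}$$

*Assumption 2:* Each $l_i:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, and its value and a subgradient cost $O(1)$ operations. The rows of the data matrix satisfy $\|a_i\|\le M$, and its entries can be accessed in any order. Some minimizer has norm at most $D$.

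One exact subgradient of (14) costs order $mN$ operations. EGC, however, needs only its large entries. Sampling a few rows locates them, and reading the corresponding columns evaluates them exactly.

*Theorem 5:* Let Assumption 2 hold, let $0<\varepsilon\le MD$, and put $\Lambda=\log(2+\lambda D/\varepsilon)$. With probability at least $0.99$, a randomized implementation of EGC returns an $\varepsilon$-solution of (14) with at most $s$ nonzero entries. It reads

$$O\big(s^2\Lambda\log(2s\Lambda)\big)\text{ rows}\qquad\text{and}\qquad O(s^2\Lambda)\text{ columns},$$

and uses $(m+N)\,\mathrm{poly}(s,\Lambda)$ arithmetic operations.

For the hinge loss, $\lambda\|w^*\|_1\le F(0)=1$. We may therefore take $D=1/\lambda$ and $\Lambda=\log(2+1/\varepsilon)$.

Row and column access also underlies the sublinear classification algorithms of [26], [27], whose running times are polynomial in $1/\varepsilon$. In Theorem 5 the dependence is polylogarithmic, because sampling only needs accuracy $\lambda/8$, however small $\varepsilon$ is.

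## VIII. CONCLUSION

Regularization changes the complexity of nonsmooth optimization as well as the structure of its solutions. For the $l_1$-norm, the single number $M^2/\lambda^2$ controls both the sparsity of the iterates and their optimal linear rate. For group and nuclear norms, the optimal eventual rate is $1/t$.

These are complexity results. EGC stores past subgradients, uses function values, and computes centroids, and we have not tested it numerically. The results do not remove the $1/\sqrt t$ barrier for a purely noisy oracle, and Theorem 5 avoids that barrier by reading columns. Attaining (9) with iterations as cheap as those of PSG remains open.

## APPENDIX

The proof of Theorem 1 uses only two properties of Steps 1 and 3:

- **(P1)** $h_t\in g_t+\partial r(x_t)$, $\|h_t\|\le2M$, and $\langle h_t,y_t-x_t\rangle\ge0$.
- **(P2)** Each cut keeps at most a fraction $0.7$ of $\gamma(K)$.

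*Lemma 1:* EGC satisfies (P1) and (P2). Moreover, (P1) implies

$$\langle h_t,u-y_t\rangle\le F_t(u)-F(x_t)\qquad\text{for all }u.\tag{10}$$

*Proof:* Property (P1) follows from (4) and $\|g_t\|\le M$. Since $h_t$ is a subgradient of $\ell_t+r$ at $x_t$,

$$F_t(u)\ge F(x_t)+\langle h_t,u-x_t\rangle\ge F(x_t)+\langle h_t,u-y_t\rangle.$$

This is (10). In case (A), it gives $\langle h_t,u-y_t\rangle\le-\Delta_p$, so $h_t\ne0$. Because $Y_p$ contains the term $\sigma_p\xi_p$, the cut (5) is a proper half-space. Its boundary passes through the mean of $\gamma$ conditioned on $K$. By Fact 1, it keeps a fraction between $1/e$ and $1-1/e<0.7$. In particular, the conditional means remain well defined. ∎

*Lemma 2:* Suppose phase $p$ ends at iteration $t$ with certificate $z$. Then $U_t-F(w^*)\le2\Delta_p$. Every $u$ with $\|u\|\le D$ and $F_t(u)\le U_t$ lies in $C(z,4\Delta_{p+1})$.

*Proof:* For $\|u\|\le D$,

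$$\begin{aligned}F_t(u)&\ge\sum_k\alpha_k\ell_k(0)+\langle v+z,u\rangle+r(u)-\langle z,u\rangle\\&\ge U_t-2\Delta_p+r(u)-\langle z,u\rangle.\end{aligned}$$

This proves the second claim, since $2\Delta_p=4\Delta_{p+1}$. For the first, take $u=w^*$ and use $F\ge F_t$ and $r\ge\langle z,\cdot\rangle$. ∎

The next lemma is the key estimate. The ambient dimension does not enter it.

*Lemma 3:* Assume (P1) and (7). Suppose $n\ge1$ cuts have been made, the latest in phase $P$. Then

$$\gamma(K)\ge0.95^{\,n}\prod_{p=0}^P18^{-n_p/2}\exp\Big(-\frac{32M^2R_p^2}{\Delta_p^2}\Big).\tag{11}$$

*Proof:* All quantities generated so far are regarded as fixed. Put $\Pi_0=0$.

*Step 1: comparison points.* Define

$$\bar u_P=u_P,\qquad\bar u_p=\frac{\bar u_{p+1}+\beta_pu_p}{1+\beta_p}\quad(p<P).$$

Each $\bar u_p$ is a convex combination of stored points $u_q$ with $q\ge p$. If phase $p$ made a cut, the weight of $u_p$ is at least $1/2$.

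The point $u_q$ was found at the latest cut of phase $q$, say at iteration $t_q$. Models increase and record values decrease, so for every $k\le t_q$,

$$F_k(u_q)\le F_{t_q}(u_q)\le U_{t_q}-\Delta_q\le U_k-\Delta_q.\tag{12}$$

By (10), (12), and $U_k\le F(x_k)$, every cut $k$ of phase $p$ satisfies

$$\langle h_k,\bar u_p-y_k\rangle\le-\Delta_p/2.\tag{13}$$

For $p\ge1$, apply (12) at the iteration ending phase $p-1$. Lemma 2 and convexity of the cap give $\bar u_p\in C(z,4\Delta_p)$. Hence $\|(I-\Pi_p)\bar u_p\|\le R_p$. This also holds for $p=0$.

*Step 2: a translated symmetric set inside $K$.* Let $\xi_p^\circ=(I-\Pi_p)\bar u_p/\sigma_p$ for $p\le P$. Induction in (6), using $(1+\beta_p)\bar u_p-\beta_pu_p=\bar u_{p+1}$, gives $Y_p(\xi^\circ)=\bar u_p$. Thus $Y_p(\xi^\circ+\xi)=\bar u_p+E_p(\xi)$, where the linear maps $E_p$ satisfy

$$E_0=\sigma_0\xi_0,\qquad E_p=(1+\beta_{p-1})\Pi_pE_{p-1}+\sigma_p\xi_p.$$

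Let $A$ be the set of $(\xi_0,\dots,\xi_P)$ such that $|\langle h_k,E_p(\xi)\rangle|\le\Delta_p/2$ for every $p$ and every cut $k$ of phase $p$. By (13), $\xi^\circ+A\subseteq K$. Since $A=-A$,

$$\gamma(K)\ge e^{-\|\xi^\circ\|^2/2}\int_A\cosh\langle\xi^\circ,\xi\rangle\,d\gamma\ge e^{-\|\xi^\circ\|^2/2}\gamma(A).$$

Step 1 gives $\|\xi^\circ\|^2/2\le\sum_p32M^2R_p^2/\Delta_p^2$.

*Step 3: the measure of $A$.* Put

$$\omega_p=\exp\big(-\|\Pi_pE_p\|^2/(2\sigma_p^2)\big)\le1.$$

Let $\nu_p$ be the centered Gaussian probability measure with density proportional to $\omega_0\cdots\omega_p$ relative to $\gamma$. Thus $\nu_0=\gamma$. We claim that

$$\mathrm{Cov}_{\nu_p}(E_p)\preceq\sigma_p^2I\quad(p\ge0),\qquad\mathbb E_{\nu_{p-1}}\omega_p\ge18^{-n_p/2}\quad(p\ge1).$$

The case $p=0$ is clear. Under $\nu_{p-1}$, the block $\xi_p$ is standard Gaussian and independent of the earlier blocks. Therefore $\Pi_pE_p$ is independent of $(I-\Pi_p)E_p=\sigma_p(I-\Pi_p)\xi_p$. By induction, the covariance $\Sigma$ of $\Pi_pE_p$ on $S_p$ satisfies

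$$0\prec\Sigma\preceq(4\sigma_{p-1}^2+\sigma_p^2)I=17\sigma_p^2I.$$

Consequently,

$$\mathbb E_{\nu_{p-1}}\omega_p=\det(I+\Sigma/\sigma_p^2)^{-1/2}\ge18^{-n_p/2}.$$

Reweighting by $\omega_p$ preserves the independence and replaces $\Sigma$ by $(\Sigma^{-1}+\sigma_p^{-2}I)^{-1}\preceq\sigma_p^2I$. The claim follows.

Each later weight adds a positive semidefinite matrix to the inverse covariance of $\xi$. Hence $\mathrm{Cov}_{\nu_P}(E_p)\preceq\sigma_p^2I$ for all $p\le P$. Under $\nu_P$, the variable $\langle h_k,E_p\rangle$ has standard deviation at most $2M\sigma_p=\Delta_p/4$. Each slab defining $A$ therefore has probability at least $0.95$, and Fact 2 gives $\nu_P(A)\ge0.95^n$. Finally,

$$\gamma(A)\ge\int_A\prod_p\omega_p\,d\gamma=\nu_P(A)\prod_{p=1}^P\mathbb E_{\nu_{p-1}}\omega_p\ge0.95^n\prod_p18^{-n_p/2}.$$

Together with Step 2, this proves (11). ∎

*Proof of Theorem 1:* After $n$ cuts in phases $0,\dots,P$, property (P2) gives $\gamma(K)\le0.7^n$. Compare this with (11). Since $\log(0.95/0.7)>0.3$,

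$$n\le\sum_{p=0}^P\big(5n_p+107M^2R_p^2/\Delta_p^2\big).$$

Every iteration either makes a cut or ends a phase, which proves (8). The error bound follows from Lemma 2. ∎

*Lemma 4:* Let $z\in\partial r(0)$ and $\|z\|\le M$, and let $S$ be the subspace of Section IV or V. For every $u\in C(z,\delta)$:

1. for the $l_1$-norm, $\dim S\le4s$ and $\mathrm{dist}(u,S)\le2\delta/\lambda$;
2. for the group norm, $\dim S\le4s$ and $\mathrm{dist}(u,S)^2\le2D\delta/\lambda$;
3. for the nuclear norm, $\dim S\le16s^2$ and $\mathrm{dist}(u,S)^2\le6D\delta/\lambda$.

*Proof:* At most $4s$ entries, block norms, or singular values of $z$ exceed $\lambda/2$ in magnitude. This gives the dimension bounds.

1) Each term $\lambda|u_j|-z_ju_j$ is nonnegative. It is at least $\lambda|u_j|/2$ when $|z_j|\le\lambda/2$. The omitted coordinates thus have $l_1$-norm at most $2\delta/\lambda$.

2) Let $b$ be the component of $u$ orthogonal to $S$. For an omitted group,

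$$\lambda\|u_G\|-\langle z_G,u_G\rangle\ge\lambda\|u_G\|/2\ge\lambda\|b_G\|^2/(2D).$$

For a retained group, let $a$ be the length of the component of $u_G$ along $z_G$. Then

$$\lambda\|u_G\|-\langle z_G,u_G\rangle\ge\lambda\Big(\sqrt{a^2+\|b_G\|^2}-a\Big)\ge\lambda\|b_G\|^2/(2D).$$

Sum over the groups.

3) Let $Q_1,Q_2$ project onto the orthogonal complements of the retained left and right singular subspaces. For unit vectors $a,b$, we have $\|z^\top a\|^2\le\lambda^2-\frac34\lambda^2\|Q_1a\|^2$. Hence

$$\lambda-a^\top zb\ge\frac{\lambda^2-\|z^\top a\|^2}{2\lambda}\ge\frac{3\lambda}8\|Q_1a\|^2.$$

The same bound holds with $\|Q_2b\|^2$. Take a singular value decomposition $u=\sum_i\tau_ia_ib_i^\top$, in which $\tau_i\le D$. Then

$$\begin{aligned}\mathrm{dist}(u,S)^2&\le\|Q_1u\|^2+\|uQ_2\|^2=\sum_i\tau_i^2\big(\|Q_1a_i\|^2+\|Q_2b_i\|^2\big)\\&\le\frac{16D}{3\lambda}\sum_i\tau_i(\lambda-a_i^\top zb_i)\le\frac{16D\delta}{3\lambda}.\qquad∎\end{aligned}$$

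*Proof of Theorems 2 and 3:* Each nonzero entry, group, or singular value of $x_t$ contributes $\lambda^2$ to $\|q_t\|^2\le M^2$. This proves the structure bounds.

Let $P$ be the least integer with $2\Delta_P\le\varepsilon$, so that $2^P<4/\eta$. The trivial subspace makes term $p$ of (8) of order $4^p$. By Lemma 4 with $\delta=4\Delta_p$, the better choice makes it at most a constant times

$$\min\{4^p,s\},\qquad\min\{4^p,s+2^p\sqrt s\},\qquad\min\{4^p,s^2+2^p\sqrt s\}$$

in the three cases. The second expression is at most $2\min\{4^p,2^p\sqrt s\}$. The third is at most $\min\{4^p,s^2\}+\min\{4^p,2^p\sqrt s\}$.

For $n\ge1$, splitting the sum at $4^p=n$ gives $\sum_{p\le P}\min\{4^p,n\}=O(\Psi(n))$. Geometric summation gives

$$\sum_{p\le P}\min\{4^p,2^p\sqrt s\}=O(\min\{\eta^{-2},\sqrt s/\eta\}).$$

The iteration bounds follow.

Finally, $\Psi(s)=s\log(1+\lambda^2D^2/\varepsilon^2)$. Solving for $\varepsilon$ proves (9) when its right side is at most $MD$. Otherwise (9) holds because $x_1=0$ and $F(0)-F(w^*)\le MD$. ∎

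The lower bounds use a version of the construction in [7], [25]. We prove it because we need the distribution of its minimizer.

*Lemma 5:* Let $n,J\ge1$ be integers and let $\rho>0$. There is a random nonnegative convex $1$-Lipschitz function $\phi$ on $\mathbb R^n$, with a first-order oracle, such that:

1. $\phi(\theta)=0$ for a vector $\theta$ with independent symmetric entries bounded by $4\rho/3$ (equal to $\pm\rho$ if $J=1$);
2. any method making $T$ queries returns a point with $\phi<8\rho16^{-J}$ with probability at most $2(T+1)/(nJ)$.

*Proof:* Take independent uniform signs $b_{jk}$ for $1\le j\le n$ and $0\le k<J$. Define

$$c_{jk}=\rho\sum_{i<k}4^{-i}b_{ji},\qquad\phi_{jk}(w)=4^{-k}\Big[\frac\rho24^{-k}-b_{jk}(w_j-c_{jk})\Big].$$

Let $\phi=\max\{0,\max_{j,k}\phi_{jk}\}$ and $\theta_j=c_{jJ}$. Since $b_{jk}(\theta_j-c_{jk})\ge\frac23\rho4^{-k}$, part 1 holds. When $\phi>0$, the oracle returns the gradient of the lexicographically first maximal piece. Otherwise it returns the zero subgradient.

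We reveal the signs gradually. At a query $w$, consider each coordinate $j$ that still has hidden signs. Let $k$ be its first hidden index, and put

$$\pi_j=4^{-k}\Big[\frac\rho24^{-k}+|w_j-c_{jk}|\Big].$$

This number depends only on revealed signs, and $\phi_{jk}(w)\le\pi_j$. For $k'>k$,

$$\phi_{jk'}(w)\le4^{-k-1}\Big[\Big(\frac18+\frac43\Big)\rho4^{-k}+|w_j-c_{jk}|\Big]<\pi_j.$$

Reveal $b_{jk}$ for the smallest $j$ maximizing $\pi_j$. Call the outcome a *hit* if $\phi_{jk}(w)=\pi_j$. Repeat until a hit occurs or no hidden signs remain.

After a hit, every hidden piece is either smaller than the piece just revealed, or equal to it and lexicographically later. The oracle's answer is therefore determined by revealed signs, and the hidden signs remain independent and uniform. Each revelation is a hit with conditional probability at least $1/2$. Thus a query reveals at most two signs in expectation.

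Treat the output as query $T+1$. A hit there implies $\phi\ge\frac\rho216^{-(J-1)}=8\rho16^{-J}$. Success therefore requires all $nJ$ signs to be revealed, and Markov's inequality gives part 2. ∎

*Proof of Theorem 4:* In each construction, one query to $f$ is simulated by one query to $\phi$.

*The $l_1$-norm.* Put $n=\min\{\lfloor s/4\rfloor,\lfloor(32\eta)^{-2}\rfloor\}$ and $\rho=D/(4\sqrt n)$. Let $J\ge1$ be the largest integer with $16^J<1/(\eta\sqrt n)$. On $\mathbb R^n$, take

$$f(w)=\frac M2\phi(w-2\rho\mathbf 1)-\lambda\sum_jw_j.$$

It is $M$-Lipschitz, since $\lambda\sqrt n\le M/2$. We have $F(w)\ge\frac M2\phi(w-2\rho\mathbf1)$. Moreover, $F$ vanishes at $2\rho\mathbf1+\theta$, which is nonnegative and has norm at most $D$.

An $\varepsilon$-solution thus has $\phi\le2\varepsilon/M<8\rho16^{-J}$. Lemma 5 gives $T+1\ge nJ/3$. If $n=\lfloor s/4\rfloor$, then $J=\Omega(\log(1+1/(s\eta^2)))$. Otherwise $n=\Omega(\eta^{-2})$, and $\eta^{-2}\ge\Psi(s)$. In both cases $nJ=\Omega(\Psi(s))$.

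*The term $\min\{\eta^{-2},\sqrt s/\eta\}$.* Take a single group, or a matrix with one row, so that $r(w)=\lambda\|w\|$ for $w=(w_0,\dots,w_n)$. Put

$$J=1,\qquad\rho=\frac{32\varepsilon}M,\qquad n=\Big\lfloor\min\Big\{\frac1{4096\eta^2},\frac{\sqrt s}{512\eta}\Big\}\Big\rfloor,$$

and

$$f(w)=\frac M4\phi(w_1,\dots,w_n)-\lambda w_0+\frac M2(\|w\|-D)_+.$$

Since $\lambda\le M/4$, the first two terms together are $M/2$-Lipschitz. Hence $f$ is $M$-Lipschitz, and projection onto the ball of radius $D$ does not increase $F$. Assumption 1 follows.

We have $F\ge\frac M4\phi$ and $\|\theta\|=\rho\sqrt n\le D/2$. Also,

$$F(D/2,\theta)=\lambda\Big(\sqrt{D^2/4+n\rho^2}-D/2\Big)\le\lambda n\rho^2/D\le2\varepsilon.$$

An $\varepsilon$-solution therefore has $\phi\le12\varepsilon/M<\rho/2$. Lemma 5 gives $T+1\ge n/3$.

*The term $\Psi(s^2)$.* For $k\ge2$, let $n=k(k-1)/2$. Arrange $\theta$ as a symmetric $k\times k$ matrix $\Theta$ with zero diagonal. A symmetric matrix with independent centered entries of size $O(\rho)$ satisfies $\|\Theta\|_{\rm op}\le C_0\rho\sqrt k$ with probability at least $0.9$, for an absolute constant $C_0$ [28, Corollary 4.4.8].

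Put $k=\min\{\lfloor s/4\rfloor,\lfloor1/(16C_0\eta)\rfloor\}$ and $\rho=D/(2C_0k)$. Let $J\ge1$ be the largest integer with $16^J<2/(C_0k\eta)$. On $k\times k$ matrices, take the $M$-Lipschitz function

$$f(w)=\frac M2\phi\big((w_{ij})_{i<j}\big)-\lambda\,\mathrm{tr}\,w.$$

Since $\mathrm{tr}\,w\le\|w\|_*$, we have $F\ge\frac M2\phi$. On the event above, $C_0\rho\sqrt k\,I+\Theta$ is positive semidefinite, has norm at most $D$, and is a zero of $F$.

Stopped after $T$ queries, the method therefore returns $\phi\le2\varepsilon/M<8\rho16^{-J}$ with probability at least $0.6$. Lemma 5 gives $T+1\ge0.3nJ$. As in the first construction, $nJ=\Omega(\Psi(s^2))$. The larger of the last two lower bounds gives the claim for the nuclear norm. ∎

*Proof of Theorem 5:* Let $T_0=O(s\Lambda)$ be the bound (8) for accuracy $\varepsilon$. We stop when a phase with $2\Delta_p\le\varepsilon$ ends, or after $T_0$ iterations. We maintain an increasing set $B$ of coordinates, initially empty, whose columns have been read. The vectors $y_t,x_t,q_t,h_t,u_p$ and the subspaces $S_p$ will all be supported on $B$.

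*Subgradients.* The stored columns give every $\langle a_i,x_t\rangle$. They therefore give $f(x_t)$ and coefficients $c_{ti}\in\partial l_i(\langle a_i,x_t\rangle)\subseteq[-1,1]$, which we store. These define $g_t=\frac1m\sum_ic_{ti}a_i$.

Let $\hat g$ be the average of $c_{ti}a_i$ over $b=\lceil512s\log(200T_0)\rceil$ independent uniform indices. Then $\mathbb E\|\hat g-g_t\|\le M/\sqrt b\le\lambda/16$. Changing one index changes this norm by at most $2M/b$. The bounded differences inequality gives

$$\Pr(\|\hat g-g_t\|>\lambda/8)\le e^{-b/(512s)}\le\frac1{200T_0}.$$

Add to $B$ all coordinates with $|\hat g_j|>3\lambda/8$. There are at most $8s$ of them, since $\|\hat g\|\le M$. Read their columns, and compute $g_1,\dots,g_t$ exactly on $B$.

If all estimates have succeeded, then $|g_{k,j}|\le\lambda/2$ for every $k\le t$ and $j\notin B$. Let $h_t$ equal $g_t+q_t$ on $B$ and zero elsewhere. Outside $B$, this amounts to choosing the subgradient $-g_{t,j}\in[-\lambda,\lambda]$ of $\lambda|\cdot|$ at $x_{t,j}=0$. Since $y_t-x_t$ is supported on $B$, property (P1) holds.

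*Model test.* For every $\alpha$ and $j\notin B$, we have $|v_j|\le\lambda/2$, and hence $z_j=-v_j$. These coordinates contribute nothing to $\|v+z\|$ and do not enter $S_{p+1}$. Thus $L_t$ coincides with the dual function of the model restricted to $B$. Solving that explicit convex problem and its dual to accuracy $\Delta_p$ implements the test in $\mathrm{poly}(s,\Lambda)$ operations.

*Centroids.* The projectors in (6) act coordinatewise, so $K$ constrains only the variables $\xi_{p,j}$ with $j\in B$. There are $d=\mathrm{poly}(s,\Lambda)$ of these. The others remain independent with mean zero, and we set their estimated means to zero.

By Lemma 3, $\gamma(K)\ge e^{-O(T_0)}$. We may therefore restrict the $d$ variables to a ball of radius $\mathrm{poly}(d,T_0)$ with exponentially small relative loss of mass. A set of Gaussian measure $\mu$ has width at least $\mu$ in every direction. By John's theorem, the restricted body contains a ball of radius $e^{-O(T_0)}/d$, and convex programming finds such a ball in polynomial time.

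We now use log-concave sampling [16], [29], as in [30]. A log-concave density on a convex body with known inner and outer balls can be sampled in time polynomial in the dimension, the logarithm of the ratio of the radii, the oscillation of the log-density, and the inverse total variation error.

By Chebyshev's inequality, the mean $\hat\xi$ of $O(dT_0)$ such samples satisfies the hypothesis of Fact 1 with $\delta=0.05$, except with probability $1/(200T_0)$. Set $y_t=Y_p(\hat\xi)$, which is supported on $B$. Any subsequent cut keeps at most a fraction $1-1/e+0.05<0.7$. Thus (P2) holds.

*Total cost.* With probability at least $0.99$, all random steps succeed and Theorem 1 applies. At most $bT_0$ rows and $8sT_0$ columns are read. Processing them takes $(m+N)\,\mathrm{poly}(s,\Lambda)$ operations, and the remaining work is $\mathrm{poly}(s,\Lambda)$. ∎
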